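# Hausdorff moment problem: Reconstruction of distributions of polynomials in independent variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The recovery of the cumulative distribution function (cdf) $F$ of a polynomial of degree $k\ge2$ in independent $[0,1]$-valued variables from the first $\alpha$ moments of each variable is studied. It is assumed that the off-diagonal part of the leading form has rank at least $r_0(k)$, and that each variable gives mass $O(1/\alpha)$ to intervals of length $1/\alpha$. An explicit formula is shown to recover $F$ with uniform and $L_1$-errors $O(\alpha^{-k})$. Consequently, for bounded densities, the Chebyshev–Markov bounds for $F$ over all independent $[0,1]$-valued variables with the assigned moments are $O(\alpha^{-k})$ apart. This order is exact if the coefficients are algebraic and each density is bounded below on some interval. It becomes $o(\alpha^{-k})$ if a cross-ratio of leading coefficients is transcendental.

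*Keywords:* Hausdorff moment problem; Chebyshev–Markov inequalities; Convolutions; Quadratic forms; Uniform rate of approximation

## 1. Introduction

In the Hausdorff moment problem one looks for a distribution on $[0,1]$ with assigned moments. If only $\alpha$ moments are assigned, the solutions lie between the Chebyshev–Markov bounds. For the moments of a density bounded above and below, the largest gap between these bounds has order $1/\alpha$. See Akhiezer (1965) for the bounds, and Kong and Valiant (2017) for the $L_1$-distance.

In applications the target is often the cdf $F$ of a polynomial $P(X_1,\dots,X_d)$ in independent variables with known moments. Lindsay et al. (2000) treat weighted sums of squares. Mnatsakanov (2008) recovers the additive and multiplicative convolutions $F_1\star F_2$ and $F_1\otimes F_2$ by calculating their moments and applying an inversion formula, whose rate is $1/\alpha$ for smooth $F$. In both works independence serves only to calculate moments. Two questions arise:

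(a) How closely do $\alpha$ moments of each $X_i$ determine $F$?

(b) Which reconstruction attains this accuracy?

No smoothness is imposed here, so the solutions may be discrete. For each of the two convolutions we shall see that the answer to (a) is again $1/\alpha$, whatever the number of factors.

The aim of this article is to show that the answer changes when sums and products are combined. Suppose that $P$ has degree $k$ and large rank, in the sense of Section 2, and that the assigned moments are those of bounded densities. Then $F$ is determined to within $O(\alpha^{-k})$, and an explicit formula attains this rate. The rank condition holds for almost every polynomial of degree $k$ in sufficiently many variables. For algebraic coefficients and densities bounded below on an interval, the rate is exact.

The closest earlier results concern lattices. Bentkus and Götze (1997, 1999) proved that the relative lattice point remainder of an ellipsoid of size $\alpha$, in dimension at least nine, is $O(\alpha^{-2})$, and that it is $o(\alpha^{-2})$ exactly for irrational ellipsoids. For higher degrees see Birch (1962), Schmidt (1985) and Rydin Myerson (2018). These proofs use the group structure of the lattice, which a solution of a moment problem need not have. For general measures, Bourgain (2010) obtained Fourier decay of multiplicative convolutions, and Christ (2020) and Pham (2026) obtained smoothing estimates for nonlinear functions of two or three variables. We are not aware of an earlier Chebyshev–Markov bound of order $\alpha^{-k}$, even for $k=2$.

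We adapt the multiplicative inequality of Bentkus and Götze. The new step is to show that arbitrary solutions split into a part that contributes little at the critical frequency $\alpha^k$ and a few additively structured parts, to which such an inequality applies. The distinction between algebraic and transcendental coefficients rests on the work of Konyagin and Łaba (2006).

Section 2 contains the construction and the quoted results. The characteristic function of $F$ is estimated in Section 3. The rates (Theorem 1 and Corollary 1) and the lower bounds (Theorem 2) are derived in Section 4. Section 5 gives examples.

## 2. Notations and assumptions

Let $X_1,\dots,X_d$ be independent, with cdfs $F_1,\dots,F_d$ on $[0,1]$ and moments $\mu_{j,i}=\int x^j\,dF_i(x)$. A cdf and its measure are denoted by the same letter. Let $P$ be a real polynomial of degree $k$, and let $F$ be the cdf of $P(X_1,\dots,X_d)$. Except in Theorem 2, we assume $k\ge2$. The supremum norm is $\|\cdot\|$, and $\alpha\ge4$ is an integer.

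Fix $B\ge1$. A complex measure $\nu$ on $[-4,4]$ is called *spread* if
$$|\nu|(J)\le B\,(|J|+1/\alpha)\quad\text{for every interval }J. \tag{1}$$
A distribution on $[0,1]$ with density at most $B$ is spread, and so is the uniform distribution on $\{1/\alpha,2/\alpha,\dots,1\}$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Constants may depend on $P$, $B$ and the fixed exponents, but not on $\alpha$ or on the choice of spread measures.

Fix a smooth even real function $w$, equal to $1$ on $[-1/8,1/8]$ and to $0$ outside $[-1/4,1/4]$. Put
$$f_{i,\alpha}(x)=\frac1{2\pi}\sum_{n\in\mathbb Z}w\Big(\frac n\alpha\Big)e^{-\mathrm inx}\sum_{j=0}^{\alpha}\frac{(\mathrm in)^j}{j!}\,\mu_{j,i},$$
and define the moment-recovered function
$$F_\alpha(z)=\int_{[-\pi,\pi]^d}1\{P(x)\le z\}\prod_{i=1}^df_{i,\alpha}(x_i)\,dx. \tag{2}$$
Question (a) concerns the quantities
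$$\Delta_\alpha=\sup_G\|F-G\|,\qquad \Delta_{\alpha,1}=\sup_G\|F-G\|_{L_1}.$$
Here $G$ runs over the cdfs of $P(X_1',\dots,X_d')$, where the $X_i'$ are independent, take values in $[0,1]$, and have the same first $\alpha$ moments as the $X_i$. Clearly $\Delta_{\alpha,1}\lesssim\Delta_\alpha$.

For disjoint index sets $I_1,\dots,I_k$, called blocks, let $T=T_{I_1,\dots,I_k}$ be the sum of the terms of $P$ that contain one variable from each block. It is a $k$-linear form $T(h^1,\dots,h^k)$, $h^j\in\mathbb R^{I_j}$. Its *partition rank* $\operatorname{pr}T$ is the least number of summands in a representation of $T$ as a sum of products of two complex multilinear forms in complementary nonempty sets of blocks. It is subadditive and does not exceed the size of any block. Define
$$r(P)=\max_{I_1,\dots,I_k}\operatorname{pr}T_{I_1,\dots,I_k}.$$
For $k=2$ this is the largest rank of a submatrix of the Hessian with disjoint sets of row and column indices.

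We say that $P$ has a *transcendental cross-ratio* if, after renumbering the variables, the coefficients $a_{uv}$ of $x_ux_vx_5\cdots x_{k+2}$, $u\in\{1,2\}$, $v\in\{3,4\}$, are nonzero and
$$\xi=\frac{a_{13}a_{24}}{a_{14}a_{23}}$$
is transcendental. For $k=2$ the monomials are $x_ux_v$.

The following known results will be used.

**(A)** Let $g(T)$ be the codimension of the complex variety $\{(h^2,\dots,h^k):T(\cdot,h^2,\dots,h^k)=0\}$. Then $g(T)\le\operatorname{pr}T\le C_k\,g(T)$ (Cohen and Moshkovitz, 2023; see also Schmidt, 1985).

**(B)** For all $k$ and $l$ there are $r_1$ and $s$ such that every $k$-linear form with $\operatorname{pr}T\ge r_1$ has a restriction to at most $s$ of its coordinates with partition rank at least $l$ (Draisma and Karam, 2024).

**(C)** Let $f$ be a vector of real homogeneous polynomials of degree $m$ whose complex zero set has codimension $g$. The log canonical threshold of the ideal they generate is at least $g/m$ (de Fernex et al., 2003). Hence, by resolution of singularities over $\mathbb R$, $|f|^{-c}$ is locally integrable on real space for $0<c<g/m$.

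**(D)** Let $a,b$ be complex measures on cubes in $\mathbb R^A$ with sides $U,V$, and let $a^*(\delta)$ be the largest $|a|$-mass of a cube of side $\delta$. The double large sieve (Bombieri and Iwaniec, 1986) states that
$$\Big|\iint e^{\mathrm ix\cdot y}\,da(x)\,db(y)\Big|^2\le C_A(1+UV)^A\,|a|(\mathbb R^A)\,|b|(\mathbb R^A)\,a^*(1/V)\,b^*(1/U).$$

**(E)** We need two forms of the Balog–Szemerédi–Gowers theorem (Tao and Vu, 2006, Section 2.5). In both, $H\ge2$ and $C$ is absolute.

- If a finite set $Y\subset\mathbb R$ has at least $(\#Y)^3/H$ quadruples with $y_1+y_2=y_3+y_4$, then some $Y'\subset Y$ satisfies $\#Y'\ge H^{-C}\#Y$ and $\#(Y'-Y')\le H^C\#Y$.
- If $\#V,\#W\le n$, and some $n^2/H$ or more pairs in $V\times W$ have at most $Hn$ distinct sums, then some $V'\subset V$ and $W'\subset W$ of size at least $H^{-C}n$ satisfy $\#(V'+W')\le H^Cn$.

**(F)** For finite sets of reals, $\#U\cdot\#(V+W)\le\#(U+V)\cdot\#(U+W)$ (Ruzsa, 1989). For transcendental $\xi$, $\#(W+\xi W)/\#W\to\infty$ as $\#W\to\infty$ (Konyagin and Łaba, 2006).

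## 3. Estimates of the characteristic function

For spread measures $\nu_1,\dots,\nu_d$ put $\nu=\nu_1\times\dots\times\nu_d$ and $\varphi(t)=\int e^{\mathrm itP}d\nu$. Two standard devices will be used repeatedly.

The first is *localization at scale* $\rho\in[1/\alpha,1]$. A spread measure is a sum of $O(1/\rho)$ terms $\rho m$, where each $m$ is supported on an interval of length $\rho$ and
$$|m|(J)\lesssim(|J|+1/\alpha)/\rho. \tag{3}$$
Thus a bound for an integral that is uniform over such $m$ also holds for the spread measure.

The second is Weyl differencing. Let $m_1,\dots,m_d$ have total variation $O(1)$, let $m$ be their product, and let $Q$ be any real polynomial of degree less than $k$. Denote by $\sigma_i$ the *difference measure* of $m_i$, i.e. the image of $|m_i|\times|m_i|$ under $(x,y)\mapsto x-y$. Fixing the variables outside the blocks and applying the Cauchy–Schwarz inequality once for each block, we obtain
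$$\Big|\int e^{\mathrm i(tP+Q)}dm\Big|^{2^k}\lesssim\int e^{\mathrm itT(h)}\prod_{i\in I_1\cup\dots\cup I_k}d\sigma_i(h_i). \tag{4}$$
Indeed, the mixed difference annihilates every monomial that misses a block.

**Lemma 1.** *For each integer $E\ge1$ there is $R(E)\ge E$, depending only on $k$ and $E$, with the following property. Suppose $\operatorname{pr}T\ge R(E)$, and let $m_i$, $i\in I_j$, be supported on an interval of length $\rho_j$. Let $\lambda=|t|\rho_1\cdots\rho_k\ge1$ and $0<\theta\le1$. Assume that*

- *$|m_i|(J)\lesssim p$ for $i\in I_1$ and $|J|=\rho_1/\lambda$;*
- *$|m_i|(J)\lesssim q$ for $i\in I_2$ and $|J|=\rho_2/\lambda$;*
- *$|m_i|(J)\lesssim\theta$ for $i\in I_j$, $j\ge3$, and $|J|=\theta\rho_j$.*

*If $\lambda pq\lesssim\theta^3$, then $|\int e^{\mathrm i(tP+Q)}dm|\lesssim\theta^E$, uniformly in $Q$.*

**Proof of Lemma 1.** Put $A=2^kE$. By (A), we can choose $R(E)$ so that $g(T)>2A(k-1)$. For $v=(u^3,\dots,u^k)$ with coordinates in $[-1,1]$, let $M(v)$ be the matrix of the bilinear form $T(\cdot,\cdot,v)$, and let $s_A(v)$ be its $A$th singular value.

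By (C), the set of $(y,v)$ with $|y|\le1$ and $|M(v)y|\lesssim\theta$ has volume $O(\theta^{2A})$. If $s_A(v)\le\theta$, the section of this set at $v$ has volume $\gtrsim\theta^{A-1}$. Hence
$$\operatorname{vol}\{v:s_A(v)\le\theta\}\lesssim\theta^A. \tag{5}$$
For $k=2$ there is no $v$, and (5) says that $M$ has rank at least $A$.

Substitute $h^j=\rho_ju^j$ in (4), so that the phase becomes $\pm\lambda T(u)$. The $\sigma_i$ obey the same interval bounds as the $m_i$. Since $s_A$ is Lipschitz, covering by cubes of side $\theta$ and using (5) shows that the $v$ with $s_A(v)\le\theta$ contribute $O(\theta^A)$.

For any other $v$, the Cauchy–Binet formula gives an $A\times A$ submatrix $M_0$ of $M(v)$ with $|\det M_0|\gtrsim\theta^A$. Fix the coordinates of $u^1,u^2$ that do not belong to it. The phase is then $\pm\lambda x\cdot M_0y$, up to functions of $x$ alone and of $y$ alone. The set of $y$ for which $\lambda M_0y$ lies in a given unit cube is covered by $O(\theta^{-A})$ cubes of side $1/\lambda$. By (D), the squared modulus of the integral in $(x,y)$ is
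$$\lesssim\lambda^Ap^Aq^A\theta^{-A}\lesssim\theta^{2A}.$$
So the right-hand side of (4) is $O(\theta^A)$. □

**Lemma 2.** *If $r(P)\ge R(3kE)$ and $1\le L\le|t|\le\alpha^k/L$, then $|\int e^{\mathrm i(tP+Q)}d\nu|\lesssim L^{-E}$, uniformly in $Q$.*

**Proof of Lemma 2.** Put $\lambda=L^{1/k}$ and $\rho=(\lambda/|t|)^{1/k}$, so that $\lambda/\alpha\le\rho\le1$. Localize all measures at scale $\rho$. By (3), Lemma 1 applies with $p=q=1/\lambda$, $\theta=\lambda^{-1/3}$ and exponent $3kE$. □

Lemma 2 gives no decay near $t=\alpha^k$, so by itself it cannot yield the exponent $k$. We next show that large values of $\varphi$ in this range require additive structure.

Let $\mathbb G=\alpha^{-k}\mathbb Z\cap[0,1]$. The *energy* of a measure on $\mathbb G$ with difference measure $\sigma$ is $\sum_h\sigma(\{h\})^2$. For a spread measure it is $O(1/\alpha)$.

**Lemma 3.** *Let the $\nu_i$ be supported on $\mathbb G$, let $\operatorname{pr}T\ge kR(2^kE)$, and let $2\le K\le\alpha$. Suppose that every $\nu_i$, $i\in I_1$, has energy $\lesssim K^{-k(k+1)}/\alpha$. Then $|\varphi(t)|\lesssim K^{-E}$ for $\alpha^k/K\le t\le\alpha^k$.*

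**Proof of Lemma 3.** Apply (4) with $m_i=\nu_i$. The measures $\sigma_i$ are spread, with a larger constant. We must bound the right-hand side of (4) by $O(K^{-2^kE})$.

Fix $i\in I_1$ and write $\sigma=\sigma_i$ and $p_0=K^{-k-2}$. For $1\le j\le k$, let $J_j(h)$ be the cell $[n\alpha^{-j},(n+1)\alpha^{-j})$ containing $h$. These cells are nested, and $\sigma(J_k(h))=\sigma(\{h\})$ for every atom $h$. Assign an atom $h$ to class $j\in\{1,\dots,k-1\}$ if $j$ is the first index with
$$\sigma(J_{j+1}(h))\le p_0\,\sigma(J_j(h)),$$
and to class $0$ if there is no such index.

Class $0$ has mass $O(1/K)$. Indeed, the atoms with $\sigma(J_1(h))\le1/(K\alpha)$ have total mass $O(1/K)$. Every other atom of class $0$ has mass greater than $p_0^{k-1}/(K\alpha)$. By the energy bound, these atoms have total mass
$$\lesssim K^{1-k(k+1)}p_0^{1-k}=1/K.$$

Split each $\sigma_i$, $i\in I_1$, according to the classes. The integral in (4) becomes a sum of $O(1)$ terms, indexed by partitions $I_1=U_0\cup\dots\cup U_{k-1}$. In each term, subadditivity gives a $j$ with $\operatorname{pr}T_{U_j,I_2,\dots,I_k}\ge R(2^kE)$. If $j=0$, then $\#U_0\ge2^kE$, and the term is $O(K^{-2^kE})$.

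Let $j\ge1$. On a cell $J$ of length $\rho_1=\alpha^{-j}$, the class $j$ part of $\sigma_i$ equals $\sigma_i(J)m_i$. Here $m_i$ has total mass at most $1$, and mass at most $p_0$ on each cell of length $\alpha^{-j-1}$. The weights $\sigma_i(J)$ have a bounded sum, so it suffices to treat the measures $m_i$, $i\in U_j$.

Localize the blocks $I_2,\dots,I_{j+1}$ at scale $1$ and the remaining $k-1-j$ blocks at scale $K/\alpha$. Then
$$\lambda=t\alpha^{1-k}K^{k-1-j}\in[\alpha/K,\ \alpha K^{k-2}].$$
Take $\theta=1/K$, $p=p_0(1+\alpha/\lambda)$ and $q=1/\lambda+1/\alpha$. We have $\lambda pq\lesssim p_0K^{k-1}=\theta^3$. Lemma 1, applied to the polynomial $T$ with first block $U_j$, gives the required bound. □

**Lemma 4.** *There is an absolute integer $b\ge1$ with the following property. Given a spread measure on $\mathbb G$ and $0<\kappa<1$, one can partition $\mathbb G$ into sets $Y_0,\dots,Y_n$, with $n\lesssim\kappa^{-b}$, so that the restriction to $Y_0$ has energy $\lesssim\kappa/\alpha$ and $\#(Y_l-Y_l)\lesssim\kappa^{-b}\alpha$ for $l\ge1$.*

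**Proof of Lemma 4.** We may assume that the measure is positive. Let $Y$ be the set of atoms of mass at least $\kappa/\alpha$, so that $\#Y\lesssim\alpha/\kappa$.

If $Y$ has more than $\kappa\alpha^3$ additive quadruples, then $\#Y>\kappa^{1/3}\alpha$, and (E) applies with $H\lesssim\kappa^{-4}$. It gives a subset with $\gtrsim\kappa^{C}\alpha$ points and $\lesssim\kappa^{-C}\alpha$ differences, where $C$ is absolute. Call this subset $Y_1$, remove it from $Y$, and repeat. The process stops after $O(\kappa^{-C-1})$ steps.

Since all atoms are $O(1/\alpha)$, the restriction to what remains of $Y$ has energy $O(\kappa/\alpha)$. So has the restriction to the atoms of mass less than $\kappa/\alpha$, because the energy is at most the largest atom times the cube of the total mass. Let $Y_0$ consist of all points not removed. The fourth root of the energy is the $L_4$-norm of a Fourier series, so the triangle inequality completes the proof. □

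**Proposition 1.** *There is $r_0(k)$ such that, if $r(P)\ge r_0(k)$ and the $\nu_i$ are spread measures on $[0,1]$, then*
$$\int_{\sqrt\alpha}^{\alpha^k}|\varphi(t)|^{3/4}\,\frac{dt}t\lesssim\alpha^{-k}. \tag{6}$$

**Proof of Proposition 1.** Take $r_1$ and $s$ from (B) with $l=R(36k)$, and put
$$D=sbk(k+1),\qquad E=10D,\qquad r_0=(k+1)\max\{r_1,\ kR(2^kE),\ R(3kE)\}. \tag{7}$$

*Step 1: reduction to $\mathbb G$.* Write $x=y+\alpha^{-k}u$ with $y\in\mathbb G^d$ and $u\in[0,1)^d$. Then $P(x)=P(y)+\alpha^{-k}P^*(y,u)$, where the polynomial $P^*$ has bounded coefficients. Expanding $\exp(\mathrm it\alpha^{-k}P^*)$ in a power series gives
$$|\varphi(t)|\le\sum_{n\ge0}\frac{C^n}{n!}\sum_{l\le C^n}|\varphi_{n,l}(t)|,\qquad0\le t\le\alpha^k.$$
Here $\varphi_{n,l}$ is obtained by multiplying each $\nu_i$ by a monomial in $(y_i,u_i)$ and taking its image under $x_i\mapsto y_i$. The resulting measures are spread with constant $2B$ and do not depend on $t$. Since $z\mapsto z^{3/4}$ is subadditive, it suffices to prove (6) for measures on $\mathbb G$.

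For $2\le K\le\sqrt\alpha$ and a large constant $C_0$, let
$$\Omega_K=\{t\in[\sqrt\alpha,\alpha^k]:|\varphi(t)|>C_0K^{-E}\}.$$
Lemma 2 gives $\Omega_K\subset[\alpha^k/K,\alpha^k]$. We shall show that its Lebesgue measure satisfies
$$|\Omega_K|\lesssim K^{E/2}. \tag{8}$$

*Step 2: removal of the parts of small energy.* Apply Lemma 4 to each $\nu_i$ with $\kappa=K^{-k(k+1)}$. Write $\nu_i=\nu_i^0+\nu_i^1$, where $\nu_i^0$ is the restriction to $Y_0$. Then $\varphi=\sum_U\varphi_U$, where $U$ is the set of indices at which $\nu_i^0$ is chosen.

Take blocks with $\operatorname{pr}T\ge r_0$ and put $I_j'=I_j\setminus U$. We have
$$T=T_{I_1',\dots,I_k'}+\sum_{j=1}^kT_{I_1',\dots,I_{j-1}',\,I_j\cap U,\,I_{j+1},\dots,I_k},$$
so one of these $k+1$ forms has partition rank at least $r_0/(k+1)$. If it is one of the last $k$, Lemma 3 with $I_j\cap U$ as the first block gives $|\varphi_U|\lesssim K^{-E}$ on $\Omega_K$.

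Otherwise (B) provides a set $S$ of at most $s$ indices, disjoint from $U$, such that $r(P_S)\ge R(36k)$. Here $P_S$ is $P$ with the variables outside $S$ set to zero. Split each $\nu_i^1$, $i\in S$, into its restrictions to the sets $Y_l$. This writes $\varphi_U$ as a sum of $O(K^D)$ functions $\psi$. If $C_0$ is large enough, then at each $t\in\Omega_K$ one of the $O(K^D)$ functions so obtained satisfies
$$|\psi(t)|>K^{-E-D}=K^{-11D}. \tag{9}$$

*Step 3: a multiplicative inequality.* The change of variables below is the one used by Gowers and Wolf (2011) for vector spaces over finite fields. Let $\omega_i$ be the measures defining $\psi$, and let $\omega$ be their product. In
$$\psi(t)\overline{\psi(t')}=\iint e^{\mathrm i(tP(x)-t'P(y))}\,d\omega(x)\,d\bar\omega(y),$$
fix $x_i,y_i$ for $i\notin S$, and put $y_i=x_i+z_i$ for $i\in S$. By Lemma 4 there are $O(K^D\alpha^{\#S})$ possible vectors $z$.

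For each $z$, the phase equals $(t-t')P_S(x)$ plus a polynomial of degree less than $k$ in $(x_i)_{i\in S}$. Moreover, the weights
$$\alpha\,\omega_i(\{x_i\})\,\overline{\omega_i(\{x_i+z_i\})}$$
define a spread measure in $x_i$, since the atoms of $\omega_i$ are $O(1/\alpha)$. Lemma 2 with exponent $12$ therefore gives a constant $C_1\ge1$ such that
$$|\psi(t)\psi(t')|\le C_1K^DL^{-12}\quad\text{whenever }1\le L\le|t-t'|\le\alpha^k/L.$$

Take $L=C_1K^{2D}$. The right-hand side is then at most $K^{-23D}$, so $t$ and $t'$ cannot both satisfy (9). Hence, within any interval of length $\alpha^k/L$, the solutions of (9) form a set of diameter at most $L$. Their measure in $[0,\alpha^k]$ is thus $O(L^2)$. Summing over $\psi$ gives $|\Omega_K|\lesssim K^{5D}$, which is (8).

*Step 4: summation.* Let $K$ run over the powers of two in $[2,\sqrt\alpha]$, and put $\Omega_1=\emptyset$. On $\Omega_K\setminus\Omega_{K/2}$ we have $|\varphi|\lesssim K^{-E}$ and $1/t\le K\alpha^{-k}$. Outside the largest $\Omega_K$ we have $|\varphi|\lesssim\alpha^{-E/2}$. Since $E\ge10k$, the integral in (6) is
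$$\lesssim\alpha^{-3E/8}\log\alpha+\alpha^{-k}\sum_KK^{1-E/4}\lesssim\alpha^{-k}.\qquad\square$$

**Proposition 2.** *If $r(P)\ge r_0(k)$ and $P$ has a transcendental cross-ratio, then*
$$\sup_{\sqrt\alpha\le t\le\alpha^k}|\varphi(t)|\to0\quad\text{as }\alpha\to\infty,$$
*uniformly over spread probability measures on $[0,1]$.*

**Proof of Proposition 2.** Suppose that $|\varphi(t)|\ge\eta>0$ along a sequence $\alpha\to\infty$. Constants may now depend on $\eta$. Lemma 2 forces $t\asymp\alpha^k$.

Localize $x_5,\dots,x_{k+2}$ at scale $H/\alpha$, and apply (4) with the blocks $\{1,2\},\{3,4\},\{5\},\dots,\{k+2\}$. For some choice of the localized measures, the right-hand side of (4) is bounded below independently of $H$. By (3), the region where $|h_i|\le1/\alpha$ for some $i\ge5$ contributes $O(1/H)$. Fixing $H$ large, we find a value $\tau=th_5\cdots h_{k+2}$ with $|\tau|\asymp\alpha^2$ and
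$$\iint|\hat\nu_1(\tau\ell_1(y))|^2\,|\hat\nu_2(\tau\ell_2(y))|^2\,d\sigma_3(y_3)\,d\sigma_4(y_4)\ge2c>0.$$
Here $\ell_u(y)=a_{u3}y_3+a_{u4}y_4$, and $\hat\nu_u$ is the characteristic function of $\nu_u$.

Let $S_u=\{|\hat\nu_u|^2\ge c\}$. The set
$$\Gamma=\{y:\tau\ell_1(y)\in S_1,\ \tau\ell_2(y)\in S_2\}$$
has $\sigma_3\times\sigma_4$-measure at least $c$. If an interval of length $\alpha$ contains $N$ points of $S_u$ that are $1$-separated, then (D), with suitable unimodular weights at these points, gives $cN^2\lesssim N$. So $S_u$ is covered there by $O(1)$ unit intervals.

Fix a large integer $n$. The constants below do not depend on $n$. For large $\alpha$, some square of side $n/\alpha$ meets $\Gamma$ in measure $\gtrsim n^2/\alpha^2$. Divide its sides into cells of length $1/\alpha$. In each cell choose a random point from the normalized restriction of $\sigma_3$ or $\sigma_4$, omitting cells of zero mass. Each cell has mass $O(1/\alpha)$, so the expected number of chosen pairs in $\Gamma$ is $\gtrsim n^2$. Keep alternate cells on each side, with the most favorable parities.

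After dilation by $\alpha$ and translation, we have two $1$-separated subsets of $[0,n]$ and $\gtrsim n^2$ pairs from them. On these pairs each $\ell_u$ lies within $O(1/\alpha)$ of a set of $O(n)$ points. Pass to the limit along a subsequence of $\alpha$, and multiply the two sets by $a_{13}$ and $a_{14}$. This gives sets $V,W$ of at most $n$ reals and $\gtrsim n^2$ pairs $(v,v')\in V\times W$ on which both $v+v'$ and $v+\xi v'$ take $O(n)$ values.

We apply the second part of (E) three times. Before each application we successively delete the elements that lie in fewer than $\varepsilon n$ pairs, for a small constant $\varepsilon$. Then shrinking one of the two sets to size $\gtrsim n$ leaves $\gtrsim n^2$ pairs.

1. Apply (E) to $v+v'$ and replace $W$ by $W'$. By (F), $\#(W+W)\lesssim n$.
2. Apply (E) to $v+v'$ again and replace $V$ by $V'$. By (F), $\#(V+W)\le\#(V+W')\,\#(W'+W)/\#W'\lesssim n$.
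3. Apply (E) to $v+\xi v'$. By (F),
$$\#(W'+\xi W')\le\frac{\#(V'+W')\,\#(V'+\xi W')}{\#V'}\lesssim n,\qquad\#W'\gtrsim n.$$

For large $n$ this contradicts the theorem of Konyagin and Łaba. □

## 4. Asymptotic properties of $F_\alpha$

We now derive the uniform and $L_1$-rates of the construction (2), and compare them with the best possible ones.

**Theorem 1.** *Let $P$ have degree $k\ge2$ and $r(P)\ge r_0(k)$. Let $F_1,\dots,F_d$ satisfy (1).*

(i) *There is $C=C(P,B,w)$ such that*
$$\|F_\alpha-F\|+\|F_\alpha-F\|_{L_1}\le C\alpha^{-k}. \tag{10}$$

(ii) *If $P$ has a transcendental cross-ratio, then the left-hand side of (10) is $o(\alpha^{-k})$ as $\alpha\to\infty$, uniformly over such $F_1,\dots,F_d$.*

**Proof of Theorem 1.** Taylor's formula gives
$$\Big|\hat F_i(t)-\sum_{j=0}^\alpha\frac{(\mathrm it)^j}{j!}\mu_{j,i}\Big|\le\frac{|t|^{\alpha+1}}{(\alpha+1)!}\le(e/4)^\alpha,\qquad|t|\le\alpha/4. \tag{11}$$
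Hence, up to an exponentially small error, $f_{i,\alpha}(x)$ equals $\int\Phi(x-y)\,dF_i(y)$, where $\Phi(x)=(2\pi)^{-1}\sum_nw(n/\alpha)e^{-\mathrm inx}$. For every $N$,
$$|\Phi(x)|\lesssim\alpha(1+\alpha|x|)^{-N},\qquad|x|\le\pi+1.$$
Together with (1), this shows that $|f_{i,\alpha}|\lesssim1$. Also $\int_{-\pi}^\pi f_{i,\alpha}=1$. So $F_\alpha-F$ vanishes outside a fixed interval, and it suffices to treat the uniform norm.

Let $\varphi$ and $\varphi_\alpha$ be the Fourier–Stieltjes transforms of $F$ and $F_\alpha$. A measure with bounded density satisfies (1) for every value of the parameter. Thus Lemma 2 gives
$$|\varphi_\alpha(t)|\lesssim(1+|t|)^{-E}\quad\text{for all }t, \tag{12}$$
with $E\ge10k$ as in (7). In particular $\|F_\alpha'\|\lesssim1$.

For smooth $g$ on $[-\pi,\pi]$ and every $N$,
$$\Big|\int_{-\pi}^\pi gf_{i,\alpha}\,dx-\int g\,dF_i\Big|\lesssim\alpha^{-N}\|g\|_{C^{N+1}}. \tag{13}$$
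To see this, take a smooth cutoff $\chi$ supported in $(-\pi,\pi)$ and equal to $1$ on $[-1,2]$. For $\chi g$, use the decay of its Fourier coefficients and the fact that $w=1$ near $0$. For $(1-\chi)g$, use the decay of $\Phi$.

Apply (13) to $g=(e^{\mathrm itP}-1)/t$, one variable at a time. We obtain
$$|\varphi(t)-\varphi_\alpha(t)|/t\lesssim\alpha^{-N/3},\qquad0<t\le\alpha^{2/3}. \tag{14}$$
Esseen's inequality (Feller, 1971, Section XVI.3) states that, for every $\Theta>0$,
$$\|F_\alpha-F\|\lesssim\int_0^{\Theta}|\varphi(t)-\varphi_\alpha(t)|\frac{dt}t+\frac{\|F_\alpha'\|}{\Theta}. \tag{15}$$
Take $\Theta=\alpha^k$. Then (14) for $t\le\sqrt\alpha$, and (6) and (12) for $t\ge\sqrt\alpha$, yield (i).

For (ii), fix an integer $H\ge1$ and take $\Theta=(H\alpha)^k$. The $F_i$ satisfy (1) with $H\alpha$ and $HB$ in place of $\alpha$ and $B$. Propositions 1 and 2 give
$$\int_{\sqrt{H\alpha}}^{\Theta}|\varphi(t)|\,\frac{dt}t=o(\alpha^{-k}).$$
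By (12), (14) and (15), $\limsup_\alpha\alpha^k\|F_\alpha-F\|\le CH^{-k}$, uniformly in the $F_i$ and with $C$ independent of $H$. Let $H\to\infty$. □

**Corollary 1.** *Let $P$ have degree $k\ge2$ and $r(P)\ge r_0(k)$, and let $F_1,\dots,F_d$ have bounded densities. Then $\Delta_\alpha=O(\alpha^{-k})$. If $P$ has a transcendental cross-ratio, then $\Delta_\alpha=o(\alpha^{-k})$.*

**Proof of Corollary 1.** Let the densities be at most $B$, and let $G_i$ be any distribution on $[0,1]$ with the first $\alpha$ moments of $F_i$. For $x_0\in[0,1]$ and $n=[\alpha/4]$, consider the Fejér polynomial
$$V(x)=\Big(\frac{\sin(n(x-x_0)/2)}{n\sin((x-x_0)/2)}\Big)^2.$$
The moduli of its coefficients sum to $1$. It is at least $1/2$ for $|x-x_0|\le1/\alpha$, and $\int_0^1V\le2\pi/n$. By (11),
$$\int V\,dG_i\le2\pi B/n+2(e/4)^\alpha.$$
So $G_i$ satisfies (1) with constant $CB$, where $C$ is absolute. Since $F$ and $G$ lead to the same function $F_\alpha$, Theorem 1 gives both assertions. □

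**Remark 1.** Under the assumptions of Corollary 1, every solution of the $d$ univariate moment problems attains the rate $\alpha^{-k}$. For instance, replacing each $F_i$ by its Gauss quadrature rule with $[\alpha/2]+1$ nodes gives an approximation that is itself a cdf.

The lower bounds require no rank condition. Their constants may depend on the $F_i$.

**Theorem 2.** *Suppose that each $F_i$ has a bounded density that is bounded away from zero on some interval $J_i$.*

(i) *If $P$ has degree $k\ge1$ and real algebraic coefficients, then $\Delta_{\alpha,1}\gtrsim\alpha^{-k}$. If also $k\ge2$ and $r(P)\ge r_0(k)$, then*
$$\Delta_\alpha\asymp\Delta_{\alpha,1}\asymp\alpha^{-k}.$$

(ii) *If $P=\sum_ip_i(x_i)$ or $P=\prod_ip_i(x_i)$ with nonconstant polynomials $p_i$, then*
$$\Delta_\alpha\asymp\Delta_{\alpha,1}\asymp1/\alpha.$$

**Proof of Theorem 2.** We may assume that $\alpha$ is large. Let $Y_i$ be a $1/\alpha$-separated set of $\gtrsim\alpha$ points in the middle half of $J_i$, and put $\Sigma=P(Y_1\times\dots\times Y_d)$. We claim that
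$$\Delta_{\alpha,1}\gtrsim1/\#\Sigma. \tag{16}$$

Let $p$ be a polynomial of degree at most $\alpha$ that is nonnegative on $J_i$. Identify $J_i$ with $[-1,1]$ and put $q(\vartheta)=p(\cos\vartheta)\sin^2\vartheta$. The separation of $Y_i$ and Bernstein's inequality in $L_1$ give
$$\sum_{y\in Y_i}p(y)\lesssim\alpha\int_{-\pi}^\pi q+\int_{-\pi}^\pi|q'|\lesssim\alpha\int_{J_i}p.$$
Hence, for a small $c>0$, the functional
$$p\mapsto\int p\,dF_i-\frac c\alpha\sum_{y\in Y_i}p(y)$$
is nonnegative on all polynomials of degree at most $\alpha$ that are nonnegative on $[0,1]$. By the solvability criterion for the truncated Hausdorff problem, it is represented by a positive measure on $[0,1]$.

Adding mass $c/\alpha$ at each point of $Y_i$, we get a distribution $G_i$ with the first $\alpha$ moments of $F_i$ and with $G_i(Y_i)\gtrsim1$. The corresponding $G$ gives mass at least $c_1>0$ to $\Sigma$.

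Since $P$ is nonconstant, $F$ is absolutely continuous. Choose $\varepsilon>0$ so that sets of Lebesgue measure at most $2\varepsilon$ have $F$-measure at most $c_1/2$. The function $u(z)=(\varepsilon/\#\Sigma-\operatorname{dist}(z,\Sigma))_+$ is $1$-Lipschitz, so
$$\|F-G\|_{L_1}\ge\int u\,d(G-F)\ge\frac{c_1\varepsilon}{2\,\#\Sigma}.$$
This proves (16).

(i) We use a cut-and-project set, as in Konyagin and Łaba (2006). Let $\mathcal O$ be the ring of integers of the real number field generated by the coefficients. Let $\Lambda$ consist of the elements of $\mathcal O$ whose images under all other embeddings have modulus at most $C$. Since $\mathcal O$ is a full lattice in the Minkowski embedding, $\Lambda$ meets every interval of length $C$ when $C$ is large.

Choose $\beta\in\Lambda\cap[\alpha,\alpha+C]$, and take sets $Y_i\subset\beta^{-1}\Lambda$ as above. Let $m$ be a positive integer such that $mP$ has coefficients in $\mathcal O$. For $y\in Y_1\times\dots\times Y_d$, the number $m\beta^kP(y)$ lies in $\mathcal O$, has modulus $O(\alpha^k)$, and has all its other conjugates bounded. The norm of a nonzero difference of two such numbers is a nonzero integer, so the difference has modulus $\gtrsim1$. Thus $\#\Sigma\lesssim\alpha^k$. Now apply (16) and Corollary 1.

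(ii) Shrink $J_i$ so that $p_i$ and $p_i'$ do not vanish on its closure. Choose $Y_i$ among the points where $p_i$ (for the sum) or $\log|p_i|$ (for the product) belongs to $\alpha^{-1}\mathbb Z$. Then $\#\Sigma\lesssim\alpha$, and (16) gives the lower bound.

Conversely, (11) and Esseen's inequality show that $\|F_i-G_i\|\lesssim1/\alpha$ for every $G_i$ on $[0,1]$ with the first $\alpha$ moments of $F_i$. When the other variables are fixed, the set $\{x_i:P(x)\le z\}$ is a union of boundedly many intervals. Replacing the variables one at a time gives $\Delta_\alpha\lesssim1/\alpha$. □

**Remark 2.** Take the $F_i$ uniform in Theorem 2(i). By the proof of Corollary 1, the $G_i$ satisfy (1) with an absolute constant $B_0$. Hence, for algebraic coefficients, $r(P)\ge r_0(k)$ and $B\ge B_0$, no reconstruction from the same moments improves the order in (10).

**Remark 3.** The threshold $r_0(k)$ in (7) is large, and we have not tried to optimize it. Apart from the cases in Theorem 2(ii), the exact order for polynomials of small rank is not determined here.

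## 5. Examples

In all three examples the $F_i$ are as in Theorem 2.

**Example 1.** Let us combine the two convolutions:
$$F=(F_{11}\otimes\dots\otimes F_{1k})\star\dots\star(F_{m1}\otimes\dots\otimes F_{mk}).$$
This corresponds to $P=\sum_{l=1}^mx_{l1}\cdots x_{lk}$. If $k=1$ or $m=1$, then $\Delta_\alpha\asymp1/\alpha$. For $k\ge2$, the variety in (A) is given by $m$ equations in disjoint sets of variables, so $r(P)\ge m$. Hence $\Delta_\alpha\asymp\alpha^{-k}$ for $m\ge r_0(k)$.

The condition $g(T)\ge m$ is Zariski open. Therefore this example also shows that $r(P)\ge[d/k]$ for almost every $P$ of degree $k$ in $d$ variables.

**Example 2.** A weighted sum of squares $\sum_ic_iX_i^2$ with nonzero weights has $\Delta_\alpha\asymp1/\alpha$ for every $d$. For the serial product $\sum_{i<d}X_iX_{i+1}$, the odd rows and even columns of the Hessian give $r(P)\ge[d/2]$. Hence $\Delta_\alpha\asymp\alpha^{-2}$ for $d\ge2r_0(2)$.

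**Example 3.** Let $m>r_0(2)$ and
$$P=x_1y_1+x_1y_2+x_2y_1+\xi x_2y_2+\sum_{l=3}^mx_ly_l.$$
Here $r(P)\ge m-1$. By Corollary 1 and Theorem 2, $\Delta_\alpha\asymp\alpha^{-2}$ if $\xi$ is algebraic, and $\Delta_\alpha=o(\alpha^{-2})$ if $\xi$ is transcendental. Thus $\xi=\sqrt2$ behaves like a rational coefficient, in contrast with the lattice point problem, while $\xi=\pi$ does not.

## References

Akhiezer, N.I., 1965. The Classical Moment Problem and Some Related Questions in Analysis. Oliver & Boyd, Edinburgh.

Bentkus, V., Götze, F., 1997. On the lattice point problem for ellipsoids. Acta Arith. 80, 101–125.

Bentkus, V., Götze, F., 1999. Lattice point problems and distribution of values of quadratic forms. Ann. of Math. 150, 977–1027.

Birch, B.J., 1962. Forms in many variables. Proc. Roy. Soc. London Ser. A 265, 245–263.

Bombieri, E., Iwaniec, H., 1986. On the order of $\zeta(\frac12+it)$. Ann. Scuola Norm. Sup. Pisa Cl. Sci. 13, 449–472.

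Bourgain, J., 2010. The discretized sum-product and projection theorems. J. Anal. Math. 112, 193–236.

Christ, M., 2020. On trilinear oscillatory integral inequalities and related topics. arXiv:2007.12753.

Cohen, A., Moshkovitz, G., 2023. Partition and analytic rank are equivalent over large fields. Duke Math. J. 172, 2433–2470.

de Fernex, T., Ein, L., Mustață, M., 2003. Bounds for log canonical thresholds with applications to birational rigidity. Math. Res. Lett. 10, 219–236.

Draisma, J., Karam, T., 2024. On subtensors of high partition rank. Proc. Amer. Math. Soc. 152, 5083–5093.

Feller, W., 1971. An Introduction to Probability Theory and its Applications, vol. II. Wiley, New York.

Gowers, W.T., Wolf, J., 2011. Linear forms and higher-degree uniformity for functions on $\mathbb F_p^n$. Geom. Funct. Anal. 21, 36–69.

Kong, W., Valiant, G., 2017. Spectrum estimation from samples. Ann. Statist. 45, 2218–2247.

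Konyagin, S., Łaba, I., 2006. Distance sets of well-distributed planar sets for polygonal norms. Israel J. Math. 152, 157–179.

Lindsay, B.G., Pilla, R.S., Basak, P., 2000. Moment-based approximations of distributions using mixtures: Theory and applications. Ann. Inst. Statist. Math. 52, 215–230.

Mnatsakanov, R.M., 2008. Hausdorff moment problem: Reconstruction of distributions. Statist. Probab. Lett. 78, 1612–1618.

Pham, M.-Q., 2026. On Hausdorff dimensions of $k$-point configuration sets and Elekes–Rónyai type theorems. arXiv:2603.03567.

Ruzsa, I.Z., 1989. An application of graph theory to additive number theory. Scientia Ser. A 3, 97–109.

Rydin Myerson, S.L., 2018. Quadratic forms and systems of forms in many variables. Invent. Math. 213, 205–235.

Schmidt, W.M., 1985. The density of integer points on homogeneous varieties. Acta Math. 154, 243–296.

Tao, T., Vu, V., 2006. Additive Combinatorics. Cambridge University Press, Cambridge.
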